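# A Short Convergence Proof for Iterative Learning Economic Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the main theorem of Long, Xie and Liu on iterative learning economic model predictive control (ILEMPC). The theorem concerns a dissipative system with compact constraints whose rotated stage cost is continuous and vanishes only at a steady state. If the initial trajectory has finite rotated cost, then every learned trajectory converges to that steady state, and the accumulated cost never increases from one iteration to the next. The proof regards the controller as overwriting one stored trajectory block by block. It needs no value function, auxiliary optimization problem or time averaging, and it also applies under average constraints. Two other statements of the original paper, on average cost and on the limit of the learning process, are shown to be false as written, and corrected versions are proved.

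## I. Introduction

Economic model predictive control (MPC) optimizes the operating cost of a plant directly. This cost need not be smallest at the desired steady state, so convergence requires an argument. The usual one, developed in [2], [3], uses a storage function to rotate the stage cost into a nonnegative one and takes the rotated optimal value as a Lyapunov function. Estimates of the accumulated cost for schemes with terminal conditions are given in [4].

When a task is repeated, earlier executions can supply the terminal condition. In [5], Rosolia and Borrelli build a terminal set and a terminal cost from stored trajectories. For a positive definite stage cost, they prove stability by a Lyapunov argument and then deduce that the iteration cost does not increase; see also [6, Proposition 2]. In [7], a related rollout method is developed for general nonnegative costs. In [1], Long, Xie and Liu allow an economic cost, omit the terminal cost, and require each prediction to end on the previous trajectory. Their main theorem [1, Theorem 3.2] states that, under dissipativity and uniqueness of the minimizer of the rotated cost, a convergent initial trajectory of finite cost produces convergent trajectories of nonincreasing cost.

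The only earlier proof of that theorem known to us is the original one. Besides recursive feasibility and a difference inequality for the optimal value, it uses four lemmas. These establish equivalence with an auxiliary problem, extract a convergent subsequence from time averages, and pass to the limit in the optimal value along that subsequence. Our aim is to do without them.

This note makes two contributions.

1) We prove the main theorem from one observation: each control step replaces a block of a stored trajectory by a block with the same end states and no greater cost. The whole argument consists of the proofs of Theorems 2.1 and 3.2 below.

2) We apply the same observation to the other theorems of [1]. Average constraints are handled in a few lines. Theorems 3.1 and 3.3 of [1] need correction, and we give counterexamples and corrected statements. The proof of the main theorem uses none of this material.

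Keeping a complete trajectory and improving it piecewise is not a new idea. It appears in the progressive optimality method of Howson and Sancho [8] and in the fortified rollout of Bertsekas [9]. The closest argument is that of Bergman, Ljungqvist, Glad and Axehill [10, Section 3.2]. They splice optimized windows into a motion plan of finite duration and bound the cost already incurred by the cost of the plan. Their convergence result needs a stage cost bounded below by a positive constant. What we add is that splicing, combined with the rotation of [2], [3], directly proves the infinite-horizon theorem of [1], where the stage cost may have either sign.

Section II describes the controller, Section III contains the analysis, and Section IV treats average constraints. Examples are given in Section V, and Section VI concludes.

Throughout, $\mathbb N=\{0,1,2,\dots\}$, and $\sum_{i<k}$ means $\sum_{i=0}^{k-1}$. A state and an input are written together as $z=(x,u)$.

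## II. Problem Formulation and the ILEMPC Scheme

The plant is
$$x(k+1)=f(x(k),u(k)),\qquad x(0)=x^0, \tag{1}$$
with compact constraint sets $\mathbb X\subset\mathbb R^n$ and $\mathbb U\subset\mathbb R^m$ and stage cost $l$.

**Assumption 2.1.** The function $l:\mathbb X\times\mathbb U\to\mathbb R$ is continuous.

A *trajectory* is an infinite sequence $z(0),z(1),\dots$ in $\mathbb X\times\mathbb U$ satisfying (1). A *block* is a finite sequence $z(a),\dots,z(b-1)$ in $\mathbb X\times\mathbb U$ with $x(i+1)=f(z(i))$. Its *end states* are $x(a)$ and $x(b):=f(z(b-1))$, and its *cost* is $\sum_{i=a}^{b-1}l(z(i))$.

A trajectory $z_0$ and a horizon $N\ge1$ are given. Iteration $j\ge1$ starts from $x_j(0)=x^0$, and at time $k$ the controller of [1] solves the following problem.

**Problem 1.** Minimize the cost over all blocks $z(k),\dots,z(k+N-1)$ with end states
$$x(k)=x_j(k),\qquad x(k+N)=x_{j-1}(k+N).$$

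The first entry of the minimizer becomes $z_j(k)$, and $x_j(k+1)=f(z_j(k))$. As in [1], the minimum is understood to be attained whenever the problem is feasible, which is automatic if $f$ is continuous. Ties may be broken arbitrarily.

For fixed $j$, define the *stored sequences* $w_0,w_1,\dots$ as follows. Put $w_0=z_{j-1}$, and obtain $w_{k+1}$ from $w_k$ by overwriting entries $k,\dots,k+N-1$ with the minimizer found at time $k$.

**Theorem 2.1.** For all $j\ge1$ and $k\in\mathbb N$, the sequence $w_k$ is a well-defined trajectory with
$$w_k(i)=z_j(i)\quad(i<k),\qquad w_k(i)=z_{j-1}(i)\quad(i\ge k+N), \tag{2}$$
and its entries $k,\dots,k+N-1$ are feasible for Problem 1 at time $k$. In particular, every $z_j$ is a trajectory.

*Proof.* Assume that $z_{j-1}$ is a trajectory. Suppose that $w_k$ is a trajectory satisfying (2), as is the case for $k=0$. Its states at times $k$ and $k+N$ are then $x_j(k)$ and $x_{j-1}(k+N)$, so the block between them is feasible. The minimizer has the same end states and begins with $z_j(k)$. Hence $w_{k+1}$ is a trajectory and satisfies (2) with $k+1$ in place of $k$. Induct on $k$ and then on $j$. ∎

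## III. Analysis

### A. Average performance

Let $\bar S_j$ and $\underline S_j$ be the upper and lower limits of $\frac1k\sum_{i<k}l(z_j(i))$ as $k\to\infty$.

**Theorem 3.1.** Under Assumption 2.1, $\bar S_j\le\bar S_{j-1}$ and $\underline S_j\le\underline S_{j-1}$ for all $j\ge1$.

*Proof.* Each overwrite replaces a feasible block by an optimal one, and the first $k$ overwrites affect only entries $i<k+N$. Thus $\sum_{i<k+N}l(w_k(i))\le\sum_{i<k+N}l(z_{j-1}(i))$. By (2),
$$\sum_{i<k}l(z_j(i))\le\sum_{i<k}l(z_{j-1}(i))+2N\max|l|.$$
Divide by $k$ and take upper and lower limits. ∎

**Remark 3.1.** Theorem 3.1 of [1] asserts that $\bar S_j\le\underline S_{j-1}$. This follows when the average cost of $z_{j-1}$ exists, but it is false in general. Take $\mathbb X=\mathbb U=[0,1]$, $f(x,u)=u$, $l(x,u)=x$ and $N=1$. The terminal constraint forces $z_1=z_0$, so any input sequence $u_0$ without a limiting average gives $\bar S_1>\underline S_0$.

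### B. Convergence to the steady state

Let $z_s=(x_s,u_s)\in\mathbb X\times\mathbb U$ satisfy $f(z_s)=x_s$. Following [1], we subtract a constant from $l$ so that $l(z_s)=0$. This does not change the controller.

**Assumption 3.1 (dissipativity).** There is a continuous $\lambda:\mathbb X\to\mathbb R$ such that the rotated cost
$$L(x,u)=l(x,u)+\lambda(x)-\lambda(f(x,u))$$
is nonnegative on $\mathbb X\times\mathbb U$.

**Assumption 3.2.** The function $L$ is continuous, and $z_s$ is its only zero.

Summing the definition of $L$ over a block gives
$$\sum_{i=a}^{b-1}L(z(i))=\sum_{i=a}^{b-1}l(z(i))+\lambda(x(a))-\lambda(x(b)). \tag{3}$$
For a trajectory $z$, put $\tilde J(z)=\sum_{i=0}^\infty L(z(i))\in[0,\infty]$. The main theorem reads as follows.

**Theorem 3.2.** Let Assumptions 2.1, 3.1 and 3.2 hold, and let $\tilde J(z_0)<\infty$. Then, for every $j\in\mathbb N$, the series $J_j=\sum_{k=0}^\infty l(z_j(k))$ converges, and
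$$J_{j+1}\le J_j,\qquad \lim_{k\to\infty}(x_j(k),u_j(k))=(x_s,u_s).$$

*Proof.* By Theorem 2.1, an overwrite replaces a block by one with the same end states and no greater cost. By (3), it does not increase $\tilde J$. Since $L\ge0$ and $w_k$ begins with $z_j(0),\dots,z_j(k-1)$,
$$\sum_{i<k}L(z_j(i))\;\le\;\tilde J(w_k)\;\le\;\cdots\;\le\;\tilde J(w_0)=\tilde J(z_{j-1}). \tag{4}$$
Letting $k\to\infty$ gives $\tilde J(z_j)\le\tilde J(z_{j-1})$ for all $j\ge1$.

Every $\tilde J(z_j)$ is therefore finite, so $L(z_j(k))\to0$ as $k\to\infty$. By Assumption 3.2, the only accumulation point of $z_j(k)$ in the compact set $\mathbb X\times\mathbb U$ is $z_s$. Hence $z_j(k)\to z_s$.

Finally, (3) with $a=0$ and $b\to\infty$ gives $J_j=\tilde J(z_j)-\lambda(x^0)+\lambda(x_s)$, which is nonincreasing in $j$. ∎

**Remark 3.2.** This is [1, Theorem 3.2] without the hypothesis $z_0(k)\to z_s$, which turns out to be redundant. Continuity of $L$ is not listed among the assumptions of [1], but it is invoked in the proof of Lemma 3.3 there. It holds whenever $f$ is continuous, and Section V-A shows that it cannot simply be omitted. The formula for $L$ presupposes that $\lambda(f(z))$ is defined. If $f$ is continuous but may leave $\mathbb X$, it suffices to impose Assumptions 3.1 and 3.2 on the compact set $\{z\in\mathbb X\times\mathbb U:f(z)\in\mathbb X\}$, and the proof is unchanged.

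**Remark 3.3.** The proofs in [1] and [5] first show that the state approaches the steady state, at least along a subsequence. They then compare costs by taking a limit of the optimal value. Inequality (4) compares the costs first, with no information about the state, and convergence follows because the terms of a convergent series tend to zero. Unlike the schemes in [5], [6] and [10, Section 3], the argument involves no terminal cost-to-go function.

We turn to the limit of the learning process. Let $W(p,q)$ be the least cost of a block of length $N$ with end states $p$ and $q$, defined for those pairs for which such a block exists.

**Definition 3.1** ([1])**.** A trajectory $z$ is *$N$-receding-horizon optimal* if $\sum_{i=k}^{k+N-1}l(z(i))=W(x(k),x(k+N))$ for all $k\in\mathbb N$.

Theorem 3.3 of [1] asserts that a pointwise limit of the $z_j$ has this property when the system is dissipative and Problem 1 has unique solutions. Section V-B disproves that assertion. The following version holds, and it does not need uniqueness.

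**Theorem 3.3.** Let $f$ be continuous, let Assumptions 2.1 and 3.1 hold, and let $\tilde J(z_0)<\infty$. Suppose that $z_\infty(k)=\lim_{j\to\infty}z_j(k)$ exists for each $k$. If $W$ is upper semicontinuous on its domain, or if $z_j=z_\infty$ for all large $j$, then $z_\infty$ is $N$-receding-horizon optimal.

*Proof.* By continuity of $f$, the limit $z_\infty$ is a trajectory. Fix $k$. The chain (4) does not use Assumption 3.2, and letting its length tend to infinity gives
$$0\le\tilde J(z_j)\le\tilde J(w_{k+1})\le\tilde J(z_{j-1}).$$
Thus $\tilde J(z_j)$ converges to a finite limit, and $\tilde J(w_{k+1})-\tilde J(z_{j-1})\to0$ as $j\to\infty$. The trajectories $w_{k+1}$ and $z_{j-1}$ agree from entry $k+N$ on. By (3), this difference therefore equals
$$\sum_{i<k}l(z_j(i))+W(x_j(k),x_{j-1}(k+N))-\sum_{i<k+N}l(z_{j-1}(i)).$$
Consequently,
$$\sum_{i=k}^{k+N-1}l(z_\infty(i))=\lim_{j\to\infty}W(x_j(k),x_{j-1}(k+N))\le W(x_\infty(k),x_\infty(k+N)),$$
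where the last step holds under either hypothesis. The reverse inequality follows from the definition of $W$. ∎

## IV. Extension to Average Constraints

Let $h$ be a continuous vector-valued function on $\mathbb X\times\mathbb U$, and put $y_j(k)=h(z_j(k))$. Write $Av[y_j]$ for the set of accumulation points of $\frac1k\sum_{i<k}y_j(i)$. Fix a compact set $\mathbb Y_0$ containing the origin. With its recursively defined constraint set written out, Problem 4 of [1] is the following.

**Problem 2.** Solve Problem 1 with the additional constraint
$$\sum_{i<k}y_j(i)+\sum_{i=k}^{k+N-1}h(z(i))-\sum_{i<k+N}y_{j-1}(i)\in\mathbb Y_0. \tag{5}$$

The minimum is again understood to be attained whenever the problem is feasible.

**Theorem 4.1.** Theorems 2.1, 3.1 and 3.2 remain true, under their respective hypotheses, when Problem 2 replaces Problem 1. Moreover, $Av[y_j]=Av[y_0]$ for all $j$, so any constraint $Av[y_0]\subset\mathbb Y$ is inherited by every iteration.

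*Proof.* Constraint (5) says that the stored trajectory $w$ after the overwrite satisfies
$$\sum_{i=0}^\infty\big[h(w(i))-h(z_{j-1}(i))\big]\in\mathbb Y_0,$$
where only finitely many terms are nonzero. This condition does not involve $k$. It holds for $w_0$ because $0\in\mathbb Y_0$, and for each later $w_k$ because it was imposed at time $k-1$. Leaving $w_k$ unchanged is therefore still feasible at time $k$, and the three proofs apply as written.

By (5) and the boundedness of $h$ and $\mathbb Y_0$, the sums $\sum_{i<k}[y_j(i)-y_{j-1}(i)]$ are bounded in $k$. Dividing by $k$ gives $Av[y_j]=Av[y_{j-1}]$. ∎

## V. Examples

### A. A discontinuous rotated cost

Take $\mathbb X=[0,1]$, $\mathbb U=\{0,1\}$, $x^0=1$, $l(x,u)=(2-u)x$ and $\lambda(x)=-x$. Let $f(0,1)=1$, and let $f(x,u)=x/2$ otherwise. Then $L(0,1)=1$, and $L(x,u)=(\frac32-u)x$ otherwise. So $L$ is nonnegative and vanishes only at $z_s=(0,0)$.

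The input $u_0\equiv0$ gives a trajectory converging to $z_s$ with $\tilde J(z_0)=3$. Every trajectory has $x(k)=2^{-k}$, so for any $N$ the controller chooses $u_1\equiv1$, which does not converge to $u_s$. Hence Theorem 3.2 fails if the continuity of $L$ is omitted.

### B. A limit that is not receding-horizon optimal

Take $\mathbb X=\mathbb U=[0,1]\cup\{2\}$, $N=2$, $x^0=1$, $u_0\equiv0$, and
$$f(x,u)=\begin{cases}u,&x\le1,\\ 1/4,&x=2,\end{cases}\qquad
l(x,u)=\begin{cases}x^2+2(x-u)^2,&x,u\le1,\\ (1+u)/100,&\text{otherwise.}\end{cases}$$
Both functions are continuous on $\mathbb X\times\mathbb U$. Assumptions 3.1 and 3.2 hold with $\lambda=0$ and $z_s=(0,0)$, and $\tilde J(z_0)=3$.

The optimal block is unique for every pair of end states $p,q$. To check this, let $s$ denote the middle state.

- If $p=2$, the second input must be $q$ and the best first input is $0$.
- If $p\le1$ and $q=2$, then $s\le1$, the second input must be $2$, and the best choice is $s=p$.
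- If $p,q\le1$ and $q\ne1/4$, then $s\le1$. The cost is $p^2+2(p-s)^2+s^2+2(s-q)^2$, which is minimized only at $s=\frac25(p+q)$.
- If $p\le1$ and $q=1/4$, any $s\le1$ costs at least $\min_s[s^2+2(s-\frac14)^2]=\frac1{24}$. The inputs $2,0$ cost $\frac1{25}$ and are the unique optimum.

Put $e_j(k)=2^{-k}-x_j(k)$, so that $e_j(0)=0$. We claim that
$$0<e_j(k)\le(2/3)^j\qquad(k\ge1).$$
This is clear for $j=0$. If it holds for $j-1$, every terminal state $x_{j-1}(k+2)$ is below $1/4$. The third case then applies throughout iteration $j$ and gives
$$e_j(k+1)=\tfrac25\big(e_j(k)+e_{j-1}(k+2)\big).$$
Since $\frac25(1+\frac32)=1$, the claim follows by induction on $k$.

The iterations thus converge to $x_\infty(k)=2^{-k}$, $u_\infty(k)=2^{-k-1}$. The first block of this limit joins $1$ to $1/4$ at cost $15/8$, whereas $W(1,1/4)=1/25$. The limit is not $2$-receding-horizon optimal, although all hypotheses of [1, Theorem 3.3] hold.

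## VI. Conclusion

The main theorem on ILEMPC follows from the single chain of inequalities (4): overwriting a block never increases the rotated cost of the stored trajectory, and that cost bounds everything already executed. The same viewpoint gives recursive feasibility, monotonicity of the upper and lower average costs, and preservation of average constraints. Optimality of the limit of the learning process needs a further hypothesis, such as upper semicontinuity of the fixed-endpoint optimal cost.

## References

[1] Y. Long, L. Xie and S. Liu, "Iterative learning economic model predictive control," arXiv:1801.02969, 2018.

[2] M. Diehl, R. Amrit and J. B. Rawlings, "A Lyapunov function for economic optimizing model predictive control," *IEEE Trans. Automat. Control*, vol. 56, no. 3, pp. 703–707, 2011.

[3] D. Angeli, R. Amrit and J. B. Rawlings, "On average performance and stability of economic model predictive control," *IEEE Trans. Automat. Control*, vol. 57, no. 7, pp. 1615–1626, 2012.

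[4] L. Grüne and A. Panin, "On non-averaged performance of economic MPC with terminal conditions," in *Proc. 54th IEEE Conf. Decision and Control*, 2015.

[5] U. Rosolia and F. Borrelli, "Learning model predictive control for iterative tasks. A data-driven control framework," *IEEE Trans. Automat. Control*, vol. 63, no. 7, pp. 1883–1896, 2018; arXiv:1609.01387.

[6] U. Rosolia, Y. Lian, E. T. Maddalena, G. Ferrari-Trecate and C. N. Jones, "On the optimality and convergence properties of the iterative learning model predictive controller," arXiv:2010.15153, 2020.

[7] Y. Li, K. H. Johansson, J. Mårtensson and D. P. Bertsekas, "Data-driven rollout for deterministic optimal control," arXiv:2105.03116, 2021.

[8] H. R. Howson and N. G. F. Sancho, "A new algorithm for the solution of multi-state dynamic programming problems," *Math. Programming*, vol. 8, pp. 104–116, 1975.

[9] D. Bertsekas, "Constrained multiagent rollout and multidimensional assignment with the auction algorithm," arXiv:2002.07407, 2020.

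[10] K. Bergman, O. Ljungqvist, T. Glad and D. Axehill, "An optimization-based receding horizon trajectory planning algorithm," arXiv:1912.05259, 2019.
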